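# A Short Proof of the MQH Guarantee for Point-to-Hyperplane Search, with a Correction to Its Recall Mode

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MQH, due to Lu, Ishikawa and Xiao, finds the data points closest to a query hyperplane by hashing the residual vectors of an $L$-level quantizer. Its main theorem asserts a success probability of $1-\epsilon$ in an approximate mode and in a recall mode. In this paper, we treat both modes by one short argument, built on one identity and one concentration event. For the approximate mode, we prove the guarantee with the published algorithm, parameters and ratio. For the recall mode, we show that the published claim is false. We prove it, with the same probability $1-\epsilon$, after two repairs: a missing test is added in the last level, and either the bucket slack is computed from $\epsilon/L$ in place of $\epsilon$, or the testing level is fixed independently of the hash functions. All guarantees are for a query that does not depend on the hash functions.

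## 1 INTRODUCTION

*Point-to-hyperplane nearest neighbor search* (P2HNNS) arises in margin-based learning, where one looks for the samples closest to a decision boundary [5, 8]. The input is a dataset $\mathcal D\subset\mathbb R^d$ and a hyperplane $H=\{z:\langle z,q\rangle=b\}$ with $\|q\|=1$. The task is to find the $k$ data points $x_{\min}^{(1)},\dots,x_{\min}^{(k)}$ with the smallest values of

$$s_H(x)=|\langle x,q\rangle-b|,$$

where ties are broken by a fixed order.

MQH [8] scans the dataset while maintaining $w_*$, the $k$-th smallest distance computed so far. It refines the quantized version of each point level by level, and may discard the point because of its residual norm or its hash values. Theorem 1 of [8] makes two claims for each $i\le k$, each with probability at least $1-\epsilon$.

- **Approximate mode ($Flag=0$).** A point within a factor $w_*/(w_*-(1/\delta-1)w_\ell)$ of $s_H(x_{\min}^{(i)})$ is found, provided that the denominator is positive in every level. Here $0<\delta<1$ is a parameter, and $w_\ell$ is the amount by which the level-$\ell$ quantized distance of $x_{\min}^{(i)}$ exceeds $w_*$.
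- **Recall mode ($Flag=1$).** The point $x_{\min}^{(i)}$ itself is found.

The proof in [8] first analyzes an ideal hash bucket, defined by the unknown optimal distance, in two lemmas. It then compares this bucket with the actual one, treats the recall mode, and handles the approximate mode by a further case distinction on what has already been found. We instead ask directly what must be true if a true neighbor is discarded. Our contributions are as follows.

(1) In Sec. 4, we answer this question for both modes at once. The proof needs no ideal bucket, no comparison of buckets and no case distinction on earlier candidates. It uses the same two standard probabilistic facts as [8] and none of its lemmas. The approximate guarantee is obtained in full, and the recall guarantee is obtained for the repaired algorithm.

(2) In Sec. 5, we show that the recall guarantee cannot be proved as published. The pseudocode can skip the nearest neighbor with probability 1. Even after this is fixed, the testing level depends on the hash functions through $w_*$, and the errors of all $L$ levels can accumulate.

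Before that, Sec. 2 reviews the background and Sec. 3 describes the algorithm.

## 2 RELATED WORK

### 2.1 Random Hyperplane Hashing

Let $\alpha$ be a nonzero random vector with a rotation-invariant distribution. Put $h_\alpha(v)=1$ if $\langle v,\alpha\rangle\ge0$, and $h_\alpha(v)=0$ otherwise. Define the nondecreasing function

$$P(t)=1-\frac{\arccos t}{\pi}\quad(-1\le t\le1),\qquad P(t)=1\quad(t>1).$$

Two nonzero vectors at angle $\theta$ receive the same hash value with probability $P(\cos\theta)$ [1, 3]. Indeed, the projection of $\alpha$ on a plane containing them has a uniform direction, and the directions that separate them form two arcs of length $\theta$.

The number $K$ of collisions under $m$ independent hash functions is therefore binomial, and Hoeffding's inequality [4] gives

$$\Pr\big[\,|K-mP(\cos\theta)|>l\,\big]\le 2e^{-2l^2/m}\qquad(l\ge0).\tag{1}$$

As in [8], we write $g(\epsilon)=\sqrt{(m/2)\ln(1/\epsilon)}$. The right side of (1) equals $\epsilon$ when $l=g(\epsilon/2)$.

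### 2.2 Existing Analyses

The algorithm and the form of the guarantee are due to Lu, Ishikawa and Xiao [8]. Theirs is the only earlier proof of the theorem that we know.

The ingredients of our argument have precedents. For point queries, Gao and Long [2, Lemma 3.2] bound a false rejection by an event that involves the true distance and not the current threshold. Loh and Lee [7] make explicit that this tolerates a threshold depending on the randomness of the index. They also warn that other decisions based on that randomness introduce selection bias. We use the same device, and Theorem 2 exhibits such a bias in MQH.

Bounding an inner product through the center and radius of a ball is standard in tree search, for maximum inner products [9] and for P2HNNS [6]. This bound also underlies implication (9) of [8].

## 3 COLLISION TESTING OF RESIDUAL VECTORS

The dataset, quantizers, query and scan order are fixed independently of the hash functions. So is a set of at least $k$ initial candidates. Each of the $L$ levels has its own $m$ hash functions, all independent.

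Consider a data point $x$. In level $\ell$, the quantizer writes $x=y_\ell+r_\ell$, where $y_\ell$ is the sum of the codewords chosen so far. Table 1 lists the associated quantities. None of them except $K_\ell$ and $w_\ell$ depends on the hash functions.

**Table 1: Notation for a point $x$ in level $\ell$**

| Notation | Explanation |
|---|---|
| $n_\ell=\lVert r_\ell\rVert$ | The quantization error |
| $a_\ell=s_H(y_\ell)$ | The quantized distance |
| $u_\ell$ | $q$ if $\langle y_\ell,q\rangle\le b$, and $-q$ otherwise |
| $\tau_\ell=\langle r_\ell,u_\ell\rangle/n_\ell$ | The cosine between $r_\ell$ and $u_\ell$, if $n_\ell>0$ |
| $K_\ell$ | The collision number of $r_\ell$ and $u_\ell$ in level $\ell$ |
| $w_\ell=a_\ell-w_*$ | The excess of $a_\ell$ over the current $w_*$ |

Substituting $x=y_\ell+r_\ell$ into the definition of $s_H$ gives, for either sign of $u_\ell$,

$$s_H(x)=|a_\ell-\langle r_\ell,u_\ell\rangle|.\tag{2}$$

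The point *passes the collision test* in level $\ell$ if

$$mP\Big(\frac{a_\ell-w_*}{n_\ell}\Big)-l_0\ \le\ K_\ell\ \le\ mP\Big(\frac{a_\ell+w_*}{n_\ell}\Big)+l_0.\tag{3}$$

The slack prescribed in [8, Sec. 3] is $l_0=g(\epsilon/2)$.

To *verify* a point is to compute its exact distance. The algorithm keeps the set $C$ of the $k$ best verified points, and $w_*$ is the largest distance in $C$.

> **Algorithm 1: The query phase**
>
> Set $\lambda=\delta$ if $Flag=0$, and $\lambda=1$ if $Flag=1$. Verify the initial candidates.
>
> For each $x\in\mathcal D$, go through $\ell=1,\dots,L$. Execute the first rule that applies, and then move to the next point.
>
> 1. If $w_\ell\le0$, verify $x$.
> 2. If $w_\ell>\lambda n_\ell$, discard $x$.
> 3. If $w_\ell>\delta n_\ell$ or $\ell=L$, verify $x$ if it passes (3), and discard it otherwise.
>
> Return $C$.

Rule 3 is reached only when $0<w_\ell\le n_\ell$, so (3) is well defined.

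For $Flag=0$, this is Algorithm 2 of [8]. We have only merged its two deterministic pruning steps and stopped processing a point once it is verified, neither of which changes the output. In this mode, Rule 2 ensures that tests occur only in level $L$.

For $Flag=1$, the clause "or $\ell=L$" is our first repair. In this mode we also consider a *fixed-level variant*. It evaluates the condition $w_\ell>\delta n_\ell$ of Rule 3 with the initial value of $w_*$, and uses the current value everywhere else. Each point can then be tested in only one level, namely the first that meets the condition of Rule 3. This level does not depend on the hash functions.

## 4 GUARANTEES ON QUERY RESULTS

The statement in [8] does not specify the time at which $w_*$ is read or the level used in the ratio. Following the proof given there, we read $w_*$ when the true neighbor is scanned, and take the level in which it is pruned. If the neighbor itself is returned, the ratio attained is 1.

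**Theorem 1.** *Let $0<\epsilon,\delta<1$ and $x=x_{\min}^{(i)}$, where $1\le i\le k$.*

*(a) Let $Flag=0$ and $l_0=g(\epsilon/2)$. With probability at least $1-\epsilon$, either Algorithm 1 returns $x$, or Rule 2 discards $x$ in some level $\ell$ and every returned point $z$ satisfies*

$$s_H(z)\le w_*<s_H(x)+(1/\delta-1)w_\ell.\tag{4}$$

*In the latter case, if $(1/\delta-1)w_\ell<w_*$, then*

$$s_H(z)\le\frac{w_*}{w_*-(1/\delta-1)w_\ell}\,s_H(x).\tag{5}$$

*(b) Let $Flag=1$. Algorithm 1 with $l_0=g(\epsilon/(2L))$ returns $x$ with probability at least $1-\epsilon$. So does the fixed-level variant with $l_0=g(\epsilon/2)$.*

**Proof.** When $l_0=g(\epsilon/2)$ above, $x$ can be tested in only one level, which is known in advance. Otherwise it can be tested in at most $L$ levels. By (1) and a union bound, with probability at least $1-\epsilon$,

$$|K_\ell-mP(\tau_\ell)|\le l_0\tag{6}$$

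holds in every such level with $n_\ell>0$. Fix hash functions for which this is so.

Since $C$ consists of $k$ data points, we always have $s_H(x)\le w_*$. By (2), for $n_\ell>0$ this says that

$$\frac{a_\ell-w_*}{n_\ell}\le\tau_\ell\le\frac{a_\ell+w_*}{n_\ell}.$$

As $P$ is nondecreasing, (6) implies (3). Thus Rule 3 does not discard $x$.

A true top-$k$ point stays in $C$ once it is verified. So if $x$ is not returned, Rule 2 discarded it, and $n_\ell<w_\ell/\lambda$ in that level. By (2), $s_H(x)\ge a_\ell-n_\ell=w_*+w_\ell-n_\ell$. Hence

$$0\ \le\ w_*-s_H(x)\ \le\ n_\ell-w_\ell\ <\ (1/\lambda-1)\,w_\ell.\tag{7}$$

For $\lambda=1$ this is impossible, which proves (b). For $\lambda=\delta$ it gives (4), because $w_*$ never increases. By (4), the denominator in (5) is less than $s_H(x)$. When it is positive, the right side of (5) is therefore at least $w_*$, which proves (a). □

Part (a) says slightly more than the published claim. Its bound holds for all $k$ returned points, not just one. Moreover, $n_\ell-w_\ell<(1-\delta)n_\ell$ in (7), so the second alternative also gives

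$$s_H(z)<s_H(x)+(1-\delta)n_\ell.$$

This additive bound does not involve $w_*$ and needs no positivity assumption.

## 5 DISCUSSION

We now show that the published recall guarantee fails for two separate reasons. Throughout this section, $Flag=1$, $k=1$, $d=2$, $q=(1,0)$ and $b=0$.

### 5.1 Points That Are Never Tested

Without the clause "or $\ell=L$", a point with $0<w_\ell\le\delta n_\ell$ in all levels is neither tested nor verified.

For example, let $\mathcal D$ consist of an initial candidate at distance 1 and the point $x=(0,0)$. Let $x$ be quantized to $y_\ell=(-2,-1/\delta)$ in every level. Then $w_\ell=1<\delta n_\ell$ for all $\ell$, and the printed algorithm misses $x$ for every choice of hash functions.

### 5.2 Adaptive Choice of the Level

The second obstacle lies in the proof rather than the pseudocode. The argument in [8] bounds the error of a test in any given level, and applies this bound to the level that the algorithm selects. However, the selected level depends on $w_*$, and hence on earlier tests made with the same hash functions. Those tests can steer the nearest neighbor to a level in which it fails.

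**Theorem 2.** *Fix $m,L\ge1$, $0<\delta<1$ and $l_0>0$. Let $p=P(\delta)$, let $J=(mp-l_0,\ mp+l_0]$, and let $\rho$ be the probability that a $\mathrm{Binomial}(m,p)$ variable lies outside $J$. There are instances with $L+1$ points on which Algorithm 1 with $Flag=1$ returns the nearest neighbor with probability arbitrarily close to $(1-\rho)^L$. This holds with or without the clause "or $\ell=L$".*

**Proof.** Let $\eta>0$ be small, and take the points $z_j=(-2^j\eta,\ 10j)$ for $0\le j\le L$. Then $s_H(z_j)=2^j\eta$, so $z_0$ is the nearest neighbor. For $0\le\ell\le L$, choose a vector $r_\ell$ with norm $n_\ell=2^{-\ell}$ and first coordinate $\delta n_\ell+2^\ell\eta$.

Use the coarse centroids $z_L$ and $z_j-r_0$ for $j<L$. In level $\ell\ge1$, use the codebook $\{0,\ r_{\ell-1}-r_\ell\}$. Nearest-codeword encoding represents $z_L$ exactly, and gives every other point the residual $r_\ell$ in level $\ell$. For $j<L$ we thus have

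$$u_\ell=q,\qquad a_\ell=\delta n_\ell+(2^\ell+2^j)\eta.$$

In particular, these points share the same collision numbers $K_1,\dots,K_L$. Let the initial candidate be $z_L$, which has the smallest quantized distance, and scan the points in decreasing order of index.

Suppose that $z_j$ is scanned while $C=\{z_h\}$, where $j<h$. Then

$$w_\ell=\delta n_\ell+(2^\ell+2^j-2^h)\eta.$$

For small $\eta$ we have $0<w_\ell<n_\ell$, so Rules 1 and 2 do not apply. Also, $w_\ell>\delta n_\ell$ exactly when $\ell\ge h$. Hence $z_j$ is tested in level $h$.

In this test, both arguments of $P$ in (3) exceed $\delta$ and tend to $\delta$ as $\eta\to0$. The endpoints of (3) therefore tend to $mp-l_0$ and $mp+l_0$ strictly from above. Since $K_h$ is an integer, for all sufficiently small $\eta$ the test is passed exactly when $K_h\in J$.

Consequently, if $K_h\in J$, the next point $z_{h-1}$ replaces $z_h$. If $K_h\notin J$, every remaining point is tested in level $h$ and discarded. So $z_0$ is returned if and only if $K_1,\dots,K_L$ all lie in $J$. These variables are independent, and $K_h$ is $\mathrm{Binomial}(m,P(\delta+4^h\eta))$. Letting $\eta\to0$ gives the claim. □

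**A small example.** Take $L=4$, $m=1$, $\delta=1/\sqrt2$ and $\epsilon=2/3$. Then $p=3/4$, and the published slack is $l_0=\sqrt{(\ln3)/2}\approx0.741$. The only integer in $J$ is 1. The success probability tends to $(3/4)^4=81/256$, which is below the claimed $1-\epsilon=1/3$.

The failure is not confined to short codes or large $\epsilon$. Whenever $g(\epsilon/2)\le mp$, as for $m=64$, $\delta=1/2$ and $\epsilon=0.01$, the published slack gives $\rho\ge(1-p)^m>0$. Then $(1-\rho)^L$ tends to 0 as $L$ grows.

In general, a guarantee of $1-\epsilon$ forces $e^{-\rho L}\ge(1-\rho)^L\ge1-\epsilon$, that is,

$$\rho\le\frac1L\ln\frac1{1-\epsilon}.$$

Thus, with adaptive levels and $\epsilon\le1/2$, the error of a single test must be $O(\epsilon/L)$, as it is in Theorem 1(b). These are worst-case instances, and they do not contradict the recall rates measured in [8].

## 6 CONCLUSION

Once the collision numbers of a true neighbor are close to their means, only the deterministic pruning rule can discard it, and inequality (7) settles both modes of MQH. This proves the approximate guarantee for the published algorithm. The recall guarantee is false as published. It holds with a test in the last level, together with either a fixed testing level or the slack $g(\epsilon/(2L))$.
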